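# On Treewidth and the Query Complexity of Sampling-and-Classification Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling-and-classification (SAC) algorithms minimize a black-box function by repeatedly separating good solutions from bad ones. Their known guarantees in discrete domains rest on assumptions about the trained classifiers. This paper asks when the mere existence of correct classifiers is enough. We study classifiers on $n$ variables with $q$ values each, whose interactions follow a known graph of treewidth $k$. The objective is assumed only to have, at every threshold, such a classifier with better solutions on one side, worse solutions on the other, and tied solutions on the boundary.**

**We give a comparison-based SAC algorithm that finds an exact optimum with probability $1-\delta$ using $(q^{k+1}n)^{O(1)}\lceil\log(1/\delta)\rceil$ queries. Conversely, every algorithm needs $2^{k^{\Omega(1)}}$ queries in the worst case on every graph. This improves to $2^{\Omega(k)}$ on planar graphs, and to $2^{k/\mathrm{polylog}\,k}$ on every graph when $q\ge4$. Hence, for fixed $q$, a minor-closed class of graphs has polynomial query complexity exactly when its treewidth is bounded.**

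## I. Introduction

Many optimization problems can be accessed only by evaluating candidate solutions. Model-based heuristics approach them by alternately learning a model of the promising region and sampling from it. In the sampling-and-classification (SAC) framework [2], [3], the model is a binary classifier for a sublevel set of the objective. The hope behind the framework is that a function is easy to optimize whenever its sublevel sets are easy to classify.

Qian and Yu [1] examined this hope in discrete domains. They observed that OneMax, linear functions and LeadingOnes admit an error-free linear classifier at every threshold, and derived query bounds from the VC-dimension of linear classifiers. Those bounds treat two properties of the trained classifiers, the error-target dependence and the shrinking rate, as given constants. Han et al. [5] replaced the first property by another assumption on the trained classifiers. Hashimoto et al. [4] gave a guarantee in terms of the VC-dimension and the disagreement coefficient, but the latter can be as large as the domain. These results leave open *which hypothesis spaces make classifiability sufficient for efficient optimization*.

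We answer this question for hypothesis spaces specified by an interaction graph $G$, the usual way to describe dependencies in model-based optimization [6]. Over bits, these are polynomial threshold functions whose monomials follow $G$ [7]. Assume that $G$ is known and has treewidth $k$, and that at every threshold some such classifier is correct and places tied solutions on its boundary. We prove the following.

- An exact optimum can be found with $(q^{k+1}n)^{O(1)}$ queries, with constant probability and using comparisons only (Theorem 1).
- Every algorithm needs $2^{k^{\Omega(1)}}$ queries in the worst case. The exponent is $\Omega(k)$ on graphs excluding a fixed minor, and $k/\mathrm{polylog}\,k$ on all graphs if $q\ge4$ (Theorem 2).
- If the graph may change with the threshold, then even stars require $\Omega(2^n)$ queries (Theorem 3).

The VC-dimension is therefore not the deciding quantity. Over bits, paths and square grids both give VC-dimension $O(n)$, yet their query complexities are $n^{O(1)}$ and $2^{\Theta(\sqrt n)}$.

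Theorem 1 is the main contribution. When the objective itself is a sum of local terms, treewidth bounds follow from dynamic programming [8]. A fixed linear objective can also be minimized over any subset of the cube with polynomially many comparisons [9]. Both approaches need one coefficient vector that explains all comparisons. Here each of exponentially many thresholds has its own coefficients, and the best setting of one variable can depend on all the others. For bits and an edgeless graph, the injective problems of our class are the threshold functions of Hammer et al. [10]. To our knowledge, no polynomial bound was known even when $G$ is a path.

Some ingredients are borrowed. Judging a partial solution by completing it with members of another population comes from cooperative coevolution [11]. Shrinking a candidate set through a random sample is in the spirit of Clarkson [12]. Transferring hardness through grid minors and crossing gadgets follows work on inference [13] and extended formulations [14]. The new ingredients are a system of grades that is consistent across all thresholds (Lemma 2), the progress argument built on it, and a Trap-like problem that remains classifiable at every threshold (Lemma 4).

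Section II gives the definitions, the algorithm and the cited tools. Section III contains the analysis, and Section IV concludes.

## II. Preliminaries

### A. Problems and Performance Measure

Let $\Sigma=\{0,\dots,q-1\}$ and $X=\Sigma^n$, with $q\ge2$ and $n\ge3$. We write $\#D$ for the size of a set $D$ and $\log$ for the base two logarithm. Let $G$ be a graph on the $n$ variables. Let $\mathcal P_G$ be the linear space of sums of real functions, each depending only on the variables of one clique of $G$. Single vertices and edges count as cliques. The hypotheses are the signs of members of $\mathcal P_G$.

**Definition 1 ($G$-Classifiable Problem)** *A function $f\colon X\to\mathbb R$ is $G$-classifiable if for every value $\alpha$ of $f$ there is $p_\alpha\in\mathcal P_G$ such that*
$$\operatorname{sgn}p_\alpha(x)=\operatorname{sgn}(f(x)-\alpha)\quad\text{for all }x\in X,$$
*where* $\operatorname{sgn}$ *takes values in $\{-1,0,1\}$.*

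For injective $f$, this says exactly that every sublevel set has the form $\{p\le0\}$ with $p\in\mathcal P_G$. Indeed, after small shifts, there are then nowhere vanishing members of $\mathcal P_G$ that are negative exactly on $\{f<\alpha\}$ and on $\{f\le\alpha\}$. Their signs differ at one point, and a positive combination vanishing there serves as $p_\alpha$. Some condition on ties is unavoidable, since a needle in a haystack has linearly separable sublevel sets.

The class contains every strictly increasing transformation of a member of $\mathcal P_G$. It contains every ratio $u/v$ with $u,v\in\mathcal P_G$ and $v>0$, by $p_\alpha=u-\alpha v$. It contains the negated LeadingOnes function, by $p_{-j}=2\sum_{i\le j}(1-x_i)-x_{j+1}$ with $x_{n+1}=0$.

The class is much larger than these examples suggest. Order the bit strings lexicographically, but let the preferred value of each bit be an arbitrary function of the preceding bits. Comparison with a fixed string $a$ is then the sign of a linear function $\sum_i\pm2^{-i}\,\mathbb I[x_i\ne a_i]$. So the edgeless graph already admits at least $2^{2^n-1}$ different orders.

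**Definition 2 (Query Complexity)** *Following [1], the $(\epsilon,\delta)$-query complexity of an algorithm on $f$ is the number of evaluations within which, with probability at least $1-\delta$, it evaluates some $x$ with $f(x)\le\min f+\epsilon$. We allow $\epsilon=0$. Let $Q(G)$ be the least worst-case $(0,\frac12)$-query complexity over $G$-classifiable problems that an algorithm knowing $G$ can achieve.*

We break ties lexicographically and write $\rho(x)\in\{1,\dots,q^n\}$ for the resulting rank of $x$. Let $L_t=\{x:\rho(x)\le t\}$, and let $z$ be the solution of rank 1. If $f$ is $G$-classifiable, then for each $t$,
$$L_t=\{x:p^t(x)\le0\}\quad\text{for some }p^t\in\mathcal P_G. \tag{1}$$
To see this, let $a$ have rank $t$ and take $p^t(x)=p_{f(a)}(x)+\eta\sum_iq^{-i}(x_i-a_i)$ with $\eta>0$ small.

### B. Sampling and Classification of Partial Solutions

A tree decomposition of $G$ assigns a bag of variables to each node of a tree. Every edge of $G$ must lie in a bag, and the bags containing any one variable must form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth $k$ is the least possible width.

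Our method uses a tree whose leaves are the variables and whose other nodes have degree three. An *arc* $e$ is a directed edge of this tree, $\bar e$ is its reverse, and $A_e$ is the set of variables on the side of its tail. If the tail is a leaf, $e$ is a *leaf arc*. Otherwise the arcs entering the tail are $\bar e$ and two *predecessors* $e_1,e_2$, and $A_e$ is the disjoint union of $A_{e_1}$ and $A_{e_2}$.

**Definition 3 (Cut Tree)** *A cut tree for $G$ is such a tree together with sets of variables $S_e=S_{\bar e}$, such that the sets $F_e=A_e\setminus S_e$ satisfy:*

*(C1) no edge of $G$ joins $F_e$ and $F_{\bar e}$;*

*(C2) $F_{e_1}\cup F_{e_2}\subseteq F_e$ for every non-leaf arc $e$.*

A *piece* for $e$ is a member of $\Sigma^{A_e}$. Pieces for $e_1$ and $e_2$ combine into a piece for $e$, and pieces for $e$ and $\bar e$ combine into a solution. A piece *fits* $\sigma\in\Sigma^{S_e}$ if the two agree on their common variables.

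**Algorithm 1 SAC Optimization on a Cut Tree**

**Input:** objective $f$; a cut tree; number of iterations $T$; sample size $m$.

**Procedure:**

1. For each leaf arc let $P_e^0=\Sigma$. For each other arc let $P_e^0$ consist of the pieces that are zero on $F_e$.
2. For $r=1,\dots,T$, first set $P_e^r=P_e^0$ for all arcs. Then, for every non-leaf arc $e$, every $\sigma\in\Sigma^{S_e}$ and all $i,j,l\in\{0,\dots,r-1\}$, do the following.
   - Let $K$ be the members of $P_{e_1}^i\times P_{e_2}^j$ that fit $\sigma$. Let $C$ be the members of $P_{\bar e}^l$ that fit $\sigma$. Skip this case if either set is empty.
   - Evaluate $f$ on $K\times C$. Sort the pieces $y\in K$ by their best completion $(y,c)$ with $c\in C$, best first.
   - For $b=0,\dots,\lceil n\log q\rceil$, classify the first $\min(2^b,\#K)$ pieces as positive. Add $m$ independent uniform samples of the positive pieces to $P_e^r$.
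3. Evaluate $f$ on $P_e^0\times P_{\bar e}^r$ for every leaf arc $e$ and every $0\le r\le T$.
4. Return the best solution evaluated.

We call the sets $P_e^r$ *pools*. The algorithm only compares function values. Unlike the method in [1], it classifies pieces rather than whole solutions, and it never fits the coefficients of a hypothesis.

### C. Previous Theoretical Results

The upper bound needs one known result.

**Fact 1 [15]** *An $n$-vertex graph of treewidth $k$ has a rooted binary tree decomposition of width at most $3k+2$ and depth $O(\log n)$.*

The lower bounds use four more. A graph has *expansion* at least $a$ if every set $D$ of at most half its vertices is left by at least $a\,\#D$ edges.

**Fact 2 [16], [17]** *A graph of treewidth $k$ has a $g\times g$ grid minor with $g=\Omega(k^{1/10})$. For graphs excluding a fixed minor, such as planar graphs, one can take $g=\Omega(k)$.*

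**Fact 3 (Path-of-Sets System [18])** *There is a constant $c$ with the following property. Let $k,\omega,r\ge3$ and $k\ge c\,\omega(r\log k)^c$. Every graph of treewidth $k$ has disjoint vertex sets $V_1,\dots,V_r$, with subsets $I_j\subseteq V_j$ of size $\omega$, such that:*

- *there are $\omega$ vertex-disjoint paths, each containing exactly one vertex of every $I_j$;*
- *any two disjoint subsets of $I_j$ of equal size are perfectly matched by vertex-disjoint paths inside $V_j$.*

**Fact 4 (Cut-Matching Game [19])** *For even $\omega$, there is a randomized strategy that names a bisection of $\omega$ points in each of $O(\log^2\omega)$ rounds and receives an arbitrary perfect matching across it. With positive probability, the multigraph formed by the matchings has expansion at least $1/2$.*

**Fact 5 [20]** *There is a constant $c$ such that every $\omega$-vertex graph with expansion at least $a\in(0,1)$ and maximum degree at most $d$ contains, as a minor, every graph with at most $\frac{\omega}{c\log\omega}(a/d)^c$ vertices and edges in total.*

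## III. Analysis on Classifiable Problems

### A. On Graphs of Small Treewidth

We first construct the cut tree.

**Lemma 1** *A graph of treewidth $k$ has a cut tree of diameter $h=O(\log n)$ with $\#S_e\le3k+3$ for all $e$.*

*Proof.* Start from Fact 1 and assign each variable to one bag containing it. Below each bag, hang a balanced binary tree of copies of that bag, with one leaf for each variable assigned to it. Split nodes of degree four into two adjacent copies. The result is a tree decomposition of maximum degree three and depth $O(\log n)$.

Take its minimal subtree containing the $n$ variable leaves, and suppress the nodes of degree two. Each remaining edge represents a path. Choose one original edge on this path, and let $S_e$ be the intersection of its two end bags. Then $F_e$ consists exactly of the variables that occur only on the tail side of the chosen edge in the full decomposition. Variables occurring only on opposite sides share no bag, which gives (C1). The tail sides for $e_1$ and $e_2$ lie within that for $e$, which gives (C2). ■

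Fix a $G$-classifiable $f$. Write $z_e$ for the restriction of $z$ to $A_e$. Let $Y_e$ be the set of pieces for $e$ that differ from $z_e$ only within $F_e$, that is, those that fit $z|_{S_e}$. By (C2), $Y_{e_1}\times Y_{e_2}\subseteq Y_e$.

Which of two pieces is better depends on how they are completed. The next lemma nevertheless gives each piece of $Y_e$ a single number, its *grade*. Grades are used only in the analysis.

**Lemma 2** *There are maps $\lambda_e\colon Y_e\to\{1,\dots,q^n+1\}$ such that:*

*(G1) $\lambda_e(y)=1$ if and only if $y=z_e$;*

*(G2) $\lambda_e(y_1,y_2)\le\max\{\lambda_{e_1}(y_1),\lambda_{e_2}(y_2)\}$ for all $y_1\in Y_{e_1}$ and $y_2\in Y_{e_2}$;*

*(G3) for all $y\in Y_e$ and $c\in Y_{\bar e}$,*
$$\min\{\lambda_e(y),\lambda_{\bar e}(c)\}\le\rho(y,c)\le\max\{\lambda_e(y),\lambda_{\bar e}(c)\}.$$

*Proof.* Put $U_e(0)=\{z_e\}$. For $t=1,\dots,q^n$ we construct sets $U_e(t)\subseteq Y_e$ with the following properties.

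(i) $U_e(t-1)\subseteq U_e(t)$.

(ii) $U_{e_1}(t)\times U_{e_2}(t)\subseteq U_e(t)$.

(iii) $U_e(t)\times U_{\bar e}(t)\subseteq L_t$.

(iv) If $y\in Y_e\setminus U_e(t)$ and $c\in Y_{\bar e}\setminus U_{\bar e}(t)$, then $(y,c)\notin L_t$.

Suppose the sets for $t-1$ are given. They satisfy (ii), and $U_e(t-1)\times U_{\bar e}(t-1)\subseteq L_t$. Both statements are also true when $t=1$.

With $p^t$ from (1), put $\theta=-p^t(z)$ and $w_e(y)=p^t(y,z_{\bar e})-p^t(z)$ for $y\in Y_e$. By (C1), no clique meets both $F_e$ and $F_{\bar e}$. So for $y\in Y_e$ and $c\in Y_{\bar e}$ we have $p^t(y,c)=p^t(z)+w_e(y)+w_{\bar e}(c)$, and hence
$$(y,c)\in L_t\iff w_e(y)+w_{\bar e}(c)\le\theta. \tag{2}$$
Since $e_2$ is a predecessor of $\bar e_1$, (C2) gives $F_{e_2}\subseteq F_{\bar e_1}$. So no clique meets both $F_{e_1}$ and $F_{e_2}$, and on $Y_{e_1}\times Y_{e_2}$,
$$w_e(y_1,y_2)=w_{e_1}(y_1)+w_{e_2}(y_2). \tag{3}$$

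Let $\mu_e$ be the maximum of $w_e$ on $U_e(t-1)$. The two properties of the sets for $t-1$, together with (3) and (2), give
$$\mu_{e_1}+\mu_{e_2}\le\mu_e,\qquad \mu_e+\mu_{\bar e}\le\theta. \tag{4}$$
Root the cut tree at a leaf. For every arc $e$ directed toward the root, set $\theta_e=\mu_e$ and $\theta_{\bar e}=\theta-\mu_e$. Then all arcs satisfy $\theta_e\ge\mu_e$ and $\theta_e+\theta_{\bar e}=\theta$.

We check that the threshold of each non-leaf arc is at least the sum of the thresholds of its predecessors. For arcs toward the root, this is (4). Every other non-leaf arc can be written as $\bar e_1$, where $e_1$ is a predecessor of an arc $e$ toward the root. Its predecessors are $\bar e$ and $e_2$, and (4) gives
$$\theta_{\bar e}+\theta_{e_2}=\theta-\mu_e+\mu_{e_2}\le\theta-\mu_{e_1}=\theta_{\bar e_1}.$$

Define $U_e(t)=\{y\in Y_e:w_e(y)\le\theta_e\}$. Property (i) follows from $\theta_e\ge\mu_e$. Property (ii) follows from (3) and the inequality just checked. Properties (iii) and (iv) follow from (2) and $\theta_e+\theta_{\bar e}=\theta$.

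Let $\lambda_e(y)$ be the least $t\ge1$ with $y\in U_e(t)$, or $q^n+1$ if there is none. Since $L_1=\{z\}$, (i) and (iii) give (G1). Properties (i) and (ii) give (G2). Properties (i) and (iii) give the upper bound in (G3), and (iv) with $t=\rho(y,c)$ gives the lower bound. ■

The algorithm cannot observe grades. However, its sorting step classifies pieces by grade without error at two particular thresholds.

**Lemma 3** *Let $C\subseteq Y_{\bar e}$ be nonempty, with least grade $\tau$. Sort a set $K\subseteq Y_e$ by $g(y)=\min_{c\in C}\rho(y,c)$. For $s\in\{\tau-1,\tau\}$, the set $\{y\in K:\lambda_e(y)\le s\}$ is an initial segment of $K$.*

*Proof.* By (G3), $\lambda_e(y)\le\tau$ implies $g(y)\le\tau$, and $g(y)<\tau$ implies $\lambda_e(y)<\tau$. Thus, within $K$,
$$\{g<\tau\}\subseteq\{\lambda_e\le\tau-1\}\subseteq\{\lambda_e\le\tau\}\subseteq\{g\le\tau\}.$$
At most one solution has rank $\tau$, so the outer sets differ by at most one piece. Each inner set therefore equals one of them. ■

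We configure Algorithm 1 with the cut tree of Lemma 1 and the parameters
$$T=4n\cdot6^h,\qquad R=2T^3q^{3k+3}(\lceil n\log q\rceil+1),\qquad m=R^6.$$

**Theorem 1** *Let $G$ be a known graph of treewidth $k$, and let $f$ be $G$-classifiable. With these parameters, Algorithm 1 returns an exact minimizer with probability at least $1/2$. With independent repetitions, its $(0,\delta)$-query complexity is at most*
$$\left(q^{k+1}n\right)^{O(1)}\left\lceil\log\tfrac1\delta\right\rceil .$$

*Proof.* Every pool has at most $Rm=R^7$ members. Hence $\#K\le R^{14}$ and $\#(K\times C)\le R^{21}$ throughout. There are fewer than $4n$ arcs, so step 2 treats at most $4nT^4q^{3k+3}\le R^2$ cases. One run therefore makes at most $R^{24}=(q^{k+1}n)^{O(1)}$ evaluations.

For correctness, we follow one pool per arc. Each arc has a marker $r_e$, initially 0. Define
$$C_e=P_e^{r_e}\cap Y_e,\qquad K_e=\big(P_{e_1}^{r_{e_1}}\times P_{e_2}^{r_{e_2}}\big)\cap Y_e,$$
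the second for non-leaf arcs only. Every pool for $e$ contains $P_e^0$, which meets $Y_e$, so $C_e$ is nonempty. So is $K_e\supseteq C_{e_1}\times C_{e_2}$. Let $\tau_e$ and $\kappa_e$ be the least grades in $C_e$ and $K_e$. By (G2),
$$\kappa_e\le\max\{\tau_{e_1},\tau_{e_2}\}. \tag{5}$$
For a leaf arc, $\tau_e=1$, and we put $\kappa_e=1$.

A *move* is a pair $(e,s)$ with
$$s\in\{\tau_{\bar e}-1,\tau_{\bar e}\},\qquad \kappa_e\le s<\tau_e .$$
Leaf arcs have no moves. We prove three claims.

*Claim 1: If there is no move, then step 3 evaluates $z$.*

First, for every arc $e$,
$$\kappa_{\bar e}\le\tau_e\ \Longrightarrow\ \tau_{\bar e}\le\kappa_e. \tag{6}$$
Indeed, suppose $\kappa_{\bar e}\le\tau_e$. Since $(\bar e,\tau_e)$ is not a move, $\tau_{\bar e}\le\tau_e$. Since $(e,\tau_{\bar e}-1)$ is not a move either, $\kappa_e>\tau_{\bar e}-1$.

Call $e$ *dominant* if its head is an internal node and $\tau_e$ is maximal among the three arcs entering that node. Choose a dominant $e$ with $\#A_e$ as small as possible. By (5), $\kappa_{\bar e}\le\tau_e$, so (6) gives $\tau_{\bar e}\le\kappa_e$.

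If $e$ were not a leaf arc, (5) would give $\tau_{\bar e}\le\max\{\tau_{e_1},\tau_{e_2}\}$. Then $e_1$ or $e_2$ would be dominant, contradicting the choice of $e$. So $e$ is a leaf arc and $\tau_{\bar e}=1$. By (G1), $z\in P_e^0\times P_{\bar e}^{r_{\bar e}}$. This proves Claim 1.

For a non-leaf arc, let $N_e=\#\{y\in K_e:\lambda_e(y)<\tau_e\}$.

*Claim 2: Suppose that all markers are below $r$ and that $(e,s)$ is a move, all determined before iteration $r$. Then $N_e\ge1$. With conditional probability at least $1-\exp(-R/2)$, setting $r_e=r$ divides $N_e$ by at least $R^5$.*

Let $D=\{y\in K_e:\lambda_e(y)\le s\}$. The definition of a move gives $1\le\#D\le N_e$. Iteration $r$ treats the case of arc $e$ with $\sigma=z|_{S_e}$ and $(i,j,l)=(r_{e_1},r_{e_2},r_{\bar e})$. In this case $K=K_e$ and $C=C_{\bar e}$. By Lemma 3, $D$ is an initial segment of the sorted set $K$. So one of the positive sets contains $D$ and has size at most $2\,\#D$.

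Let $D'$ consist of the $\lceil R^{-5}\#D\rceil$ members of $D$ of lowest grade, with ties broken arbitrarily. The $m$ samples from that positive set all miss $D'$ with probability at most $(1-R^{-5}/2)^m\le\exp(-R/2)$.

Suppose some $y\in D'$ is sampled. The new $\tau_e$ is then at most $\lambda_e(y)\le s$. Every member of $K_e$ with grade below $\lambda_e(y)$ lies in $D'\setminus\{y\}$. The new $N_e$ is therefore at most $\#D'-1<R^{-5}\#D$. This proves Claim 2.

Call a move *successful* if the event of Claim 2 occurs and the marker is advanced.

*Claim 3: Any sequence of successful moves has length less than $T$.*

Only moves on $e$, $e_1$ and $e_2$ change $N_e$. Since $N_e\le R^{14}$, three successful moves on $e$ with no intervening move on $e_1$ or $e_2$ make $N_e=0$, which rules out a fourth. So the number $M_e$ of moves on $e$ satisfies
$$M_e\le3(1+M_{e_1}+M_{e_2}),$$
with $M_e=0$ for leaf arcs. Let $h_e\le h$ be the largest number of predecessor steps from $e$ to a leaf arc. Induction gives $M_e\le6^{h_e}-1$. Summing over the arcs proves Claim 3.

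Now, before each iteration, choose a move by a fixed rule if one exists. By Claim 2, the probability that some chosen move fails is at most $T\exp(-R/2)\le1/2$. If none fails, Claim 3 shows that the markers reach a state with no move. By Claim 1, the algorithm then evaluates $z$. Taking the best of $\lceil\log(1/\delta)\rceil$ runs completes the proof. ■

Theorem 1 assumes nothing about error-target dependence, shrinking rates, margins or the sizes of coefficients. Given the cut tree, the running time is also polynomial in $q^{k+1}n$. The degree of the polynomial is large, and we have not tried to reduce it.

### B. On Graphs of Large Treewidth

The Trap problem of [1] puts its optimum opposite the point to which all other solutions lead, where a suitable algorithm can find it at once. We show that large treewidth allows an optimum to be hidden in any of exponentially many places. Call a function *pairwise* on a graph if it is a sum of functions of single variables and of edges.

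**Definition 4 (Carrying Bits)** *A graph carries $\nu$ bits over an alphabet if it has pairwise functions $\pi\ge0$, $\ell$, and $d_s,d'_s$ for $0\le s<2^\nu$, such that on $Z=\{\pi=0\}$:*

- *the range of $\ell$ is $\{0,\dots,2^\nu-1\}$;*
- *$d_s=0$ where $\ell=s$, and $d_s\ge1$ elsewhere;*
- *$d'_s=\ell\,d_s$.*

**Lemma 4** *If $G$ carries $\nu$ bits over $\Sigma$ and $\epsilon<1$, then every algorithm has $(\epsilon,\delta)$-query complexity at least $(1-\delta)2^\nu$ on some $G$-classifiable problem.*

*Proof.* Define
$$f_s(x)=\begin{cases}0,&x\in Z,\ \ell(x)=s,\\ 1+\ell(x),&x\in Z,\ \ell(x)\ne s,\\ 2^\nu+\pi(x),&x\notin Z.\end{cases}$$
For a sufficiently large $M$, the following members of $\mathcal P_G$ show that $f_s$ is $G$-classifiable.

| Value $\alpha$ | Classifier $p_\alpha$ |
|---|---|
| $0$ | $M\pi+d_s$ |
| $1+a$ with $s<a<2^\nu$ | $M\pi+\ell-a$ |
| $1+a$ with $0\le a<s$ | $M\pi+d'_s-a\,d_s-(\ell-a)/2$ |
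| $2^\nu+\beta$ with $\beta>0$ | $\pi-\beta$ |

The first three are positive outside $Z$. On $Z$, the third equals $(\ell-a)(d_s-\frac12)$. This is negative where $\ell=s$ and has the sign of $\ell-a$ elsewhere. The other signs are immediate.

Let $f_*$ equal $1+\ell$ on all of $Z$ and $2^\nu+\pi$ outside $Z$. Fix the algorithm's random choices and run it on $f_*$ for $N$ queries. Its queries in $Z$ take at most $N$ values of $\ell$. For every other $s$, the run on $f_s$ is identical and sees no value below 1. The success probability averaged over $s$ is thus at most $N/2^\nu$. ■

Let $G^{(2)}$ be the graph with two adjacent copies of each vertex of $G$, in which all copies of adjacent vertices are adjacent.

**Lemma 5** *Suppose $H$ carries $\nu$ bits over $\{0,1\}$. Then $G$ carries $\nu$ bits over $\Sigma$ if $H$ is a minor of $G$, or if $q\ge4$ and $H$ is a minor of $G^{(2)}$.*

*Proof.* Let $H$ be a minor of a graph $G'$, and first work over $\{0,1\}$. Each vertex of $H$ corresponds to a connected branch set in $G'$. Let $\pi_0$ be the sum of $(x_i-x_j)^2$ over the edges inside branch sets. It vanishes exactly when $x$ is constant on each branch set.

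Copy each pairwise function of $H$ to $G'$. Place every vertex term on one vertex of its branch set, and every edge term on one edge between the two branch sets. Where $\pi_0=0$, the copies agree with the originals. Adding a large multiple of $\pi_0$ to the copy of $\pi$ shows that $G'$ carries $\nu$ bits.

If $G'=G$, compose each variable with a surjection $\Sigma\to\{0,1\}$. If $G'=G^{(2)}$, use a surjection $\Sigma\to\{0,1\}^2$. In both cases the resulting functions are pairwise on $G$. ■

**Theorem 2** *Let $G$ have sufficiently large treewidth $k$, and let $\epsilon<1$. Every algorithm, even one that knows $G$ and sees exact function values, has $(\epsilon,\delta)$-query complexity at least $(1-\delta)2^\nu$ on some $G$-classifiable problem, where:*

*(a) $\nu=\Omega(k^{1/10})$ for every $G$ and every $q\ge2$;*

*(b) $\nu=\Omega(k)$ for every $q\ge2$ if $G$ excludes a fixed minor, with a constant depending on that minor;*

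*(c) $\nu\ge k/(\log k)^{O(1)}$ for every $G$ if $q\ge4$.*

*Proof.* For (a) and (b), draw a $\nu\times\nu$ array of square cells. Put a bit at the midpoint of each cell side, shared between neighboring cells, and a bit $c$ at each center. Call the midpoints of a cell $\mathsf W,\mathsf N,\mathsf E,\mathsf S$ in cyclic order. Draw the triangles $(\mathsf W,\mathsf N,c)$, $(\mathsf N,\mathsf E,c)$ and $(\mathsf E,\mathsf S,c)$. Inside each triangle, put a further bit joined to its three corners. Call this plane graph $H$.

For a triangle $(a,b,c)$ with inner bit $y$, add $(a+b+c-2y)^2$ to $\pi$. This term is pairwise, and it vanishes for some $y$ exactly when $a\oplus b=c$. The three terms of a cell thus enforce $\mathsf E=\mathsf W$ and $\mathsf S=\mathsf N$, and leave $\mathsf W$ and $\mathsf N$ free. In each diagonal cell, also add the term $c$, which enforces $\mathsf W=\mathsf N$.

On $Z$, row $i$ and column $i$ therefore carry a common bit $u_i$, and all $u\in\{0,1\}^\nu$ occur. The product $u_iu_j$ is a function of the edge $\mathsf W\mathsf N$ in cell $(i,j)$. Let $\ell=\sum_i2^{i-1}u_i$, and let $d_s$ be the Hamming distance from $u$ to the binary digits of $s$. Both are affine in $u$, so their product agrees on $Z$ with a pairwise function. Hence $H$ carries $\nu$ bits.

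All cells contain the same plane graph, which touches the cell boundary only at the four midpoints. This graph is a minor of a square grid of constant size, with the branch sets of the midpoints containing the middle vertices of the four sides. Placing such grids side by side shows that $H$ is a minor of an $O(\nu)\times O(\nu)$ grid. Fact 2 and Lemmas 4 and 5 now give (a) and (b).

For (c), let $\ell$ be the integer represented by $\nu$ input bits. By fast multiplication [22], a circuit with $O(\nu\log^2\nu)$ binary AND gates and NOT gates computes the binary digits of $\ell^2$ and $\ell^3$. Let $\pi$ be the sum of $(a+y-1)^2$ over gates $y=\neg a$ and of $ab-2(a+b)y+3y$ over gates $y=a\wedge b$ [23]. Each term is nonnegative and vanishes exactly when its gate is correct.

The graph $H'$ of these terms has $O(\nu\log^2\nu)$ vertices and edges. On $Z$, the functions $\ell,\ell^2,\ell^3$ are linear in its bits. So $d_s=(\ell-s)^2$ and $d'_s=\ell(\ell-s)^2$ agree on $Z$ with affine functions, and $H'$ carries $\nu$ bits.

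It remains to embed $H'$ in $G^{(2)}$. We combine Facts 3 and 4 as Chekuri and Chuzhoy do [21]. Apply Fact 3 with $r=\Theta(\log^2k)$, large enough for Fact 4, and with an even $\omega=k/(\log k)^{O(1)}$. Play the game of Fact 4 on the $\omega$ long paths. Answer the bisection of round $j$ with the matching given by disjoint linking paths inside $V_j$.

Place the long paths in the first copy of $G$ and all linking paths in the second. The linking paths are pairwise disjoint, and their ends are adjacent to the long paths that they match. So the simple graph underlying the matchings is a minor of $G^{(2)}$. For some play of the game, it has maximum degree at most $r$ and expansion at least $1/(2r)$. By Fact 5, it contains $H'$ as a minor for some $\nu\ge k/(\log k)^{O(1)}$. Lemmas 4 and 5 give (c). ■

### C. On Classes of Graphs

The two theorems combine into a characterization.

**Corollary 1** *Fix $q\ge2$.*

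*(a) On a minor-closed class of graphs, $Q(G)$ is bounded by a polynomial in $n$ if and only if the class has bounded treewidth.*

*(b) On graphs excluding a fixed minor, $\log Q(G)=\Theta(k+\log n)$.*

*Proof.* The upper bounds are Theorem 1. By Fact 2, a minor-closed class of unbounded treewidth contains all square grids. These are planar and have treewidth $\sqrt n$, so Theorem 2(b) gives $Q(G)=2^{\Omega(\sqrt n)}$ for them. This proves (a).

For (b), Theorem 2(b) gives $\log Q(G)=\Omega(k)$. Moreover, the Hamming distance to an unknown solution is $G$-classifiable for every $G$ and takes $n+1$ values. Over all such problems, a deterministic algorithm with $N$ queries can evaluate at most $(n+1)^N$ different solutions. Averaging over the unknown solution gives $Q(G)=\Omega(n/\log n)$. ■

For $q=2$ and a square grid, $\mathcal P_G$ has dimension at most $3n+1$, which also bounds the VC-dimension. Thus an error-free classifier at every threshold, from a space of VC-dimension $O(n)$, does not imply polynomial query complexity for any algorithm.

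### D. On Graphs That Change with the Threshold

Theorem 1 lets the coefficients change with the threshold, but keeps the graph fixed. This restriction cannot be removed.

**Theorem 3** *Let $q=2$ and $\epsilon<1$. If each $p_\alpha$ in Definition 1 may use its own star graph, then every algorithm has worst-case $(\epsilon,\delta)$-query complexity at least $(1-\delta)2^n$.*

*Proof.* Let $\ell_j(x)$ be the integer with binary digits $x_1\dots x_j$, with $\ell_0=0$ and $\ell=\ell_n$. For $s\in X$, put $f_s(s)=0$ and $f_s(x)=1+\ell(x)$ for $x\ne s$. Let $d_s$ be the Hamming distance to $s$.

For the value 0, use the classifier $d_s$. For the value $f_s(a)$ with $\ell(a)>\ell(s)$, use $\ell-\ell(a)$. If $\ell(a)<\ell(s)$, let $i$ be the first position at which $a$ and $s$ differ, so that $a_i=0$ and $s_i=1$. Use
$$(1-x_i)\big(\ell(x)-\ell(a)\big)+x_i\Big((n+1)\big(\ell_{i-1}(x)-\ell_{i-1}(a)\big)+d_s(x)-\tfrac12\Big).$$
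This function is pairwise on the star centered at $i$. Its sign is correct when $x_i=0$, since then $x\ne s$. When $x_i=1$ and the first $i-1$ bits of $x$ and $a$ differ, those bits determine the sign, as required. When $x_i=1$ and they agree, the function is negative at $s$ and positive elsewhere, again as required. The counting argument of Lemma 4 completes the proof. ■

## IV. Conclusions

This paper asked when correct classifiers at all thresholds suffice for efficient optimization in a discrete domain. For classifiers on a fixed, known interaction graph, with ties on the decision boundary, the answer is governed by treewidth. Bounded treewidth gives an exact, polynomial, comparison-based SAC algorithm. Large treewidth allows traps that no algorithm can locate quickly, even when the VC-dimension is linear.

Several questions remain. For $q\le3$ and general graphs, our lower bound has an exponent polynomial in the treewidth rather than nearly linear. The polynomial in Theorem 1 is too large for practical use, and we prove no upper bound for the method of [1] or for RACOS [3]. Finally, we do not know whether polynomially many queries suffice when the graph is fixed and has bounded treewidth, but is not given to the algorithm.
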